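# A Sign Argument for Random Walk Based Graph Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The rejection-controlled Metropolis-Hastings (RCMH) algorithm of Li, Yu, Qin, Mao and Jin rests on one inequality. For an ergodic, reversible initial chain on a finite space, a positive target distribution and any parameter $\alpha\in[0,1]$, the stationary distribution of RCMH is at least as close to the target, in $\chi$-distance, as that of the initial chain. In this paper, we prove this inequality by writing the difference of the two distances as a single sum in which every term is a product of two factors of the same sign. The proof uses no pairing of states, no differentiation and no classical inequality. The same identity proves the companion theorem for the generalized maximum-degree random walk (GMD) on a connected, non-bipartite graph, and it gives the cases of equality in both theorems. With one further observation, both results extend to every convex divergence and become monotone in the parameters.**

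## I. Introduction

A random walk on an undirected graph visits nodes in proportion to their degrees. To estimate an average over all nodes, one must therefore re-weight the samples or modify the walk. The cost of re-weighting is commonly measured by the variance of the importance weights, called the $\chi$-distance between the sampling distribution and the target [2]. Li et al. [1] introduced two walks that lower this cost. RCMH raises the Metropolis-Hastings acceptance ratio to a power $\alpha\in[0,1]$, and GMD adds self-loops to the nodes whose degree is below a threshold $C$.

The main theorem of [1], Theorem 3.2 there, says that RCMH never increases the $\chi$-distance when the initial chain is finite, ergodic and reversible. Its proof expands the difference of the two distances into a double sum, pairs the terms $(u,v)$ and $(v,u)$, and studies the function $x+1/x$ by differentiation. It also relies on a description of the stationary distribution whose proof is omitted. The corresponding result for GMD [1, Theorem 4.2] is proved by a second double sum and three cases.

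**Our contributions.** We show that both theorems have the same elementary cause. Each algorithm moves the probability of every state toward one fixed multiple of the target, and never past it. Any such move lowers the $\chi$-distance, as one identity and a check of signs show (Lemma 2.1). For RCMH the hypothesis holds because a geometric mean of two numbers lies between them. For GMD it can be read off from the formula $\max\{d_u,C\}$. We prove both theorems under the assumptions of [1] and derive the stationary distributions as well, so that no result of [1] is used. As in [1], these theorems compare stationary distributions. They make no claim about mixing times or about the variance of estimators computed along the walk.

**Organization.** Section II fixes the notation and proves the lemma. Sections III and IV apply it to RCMH and GMD, respectively. Section V treats other divergences and the dependence on the parameters. Section VI concludes.

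**Further related work.** The closest predecessor of the two theorems is the rejection control method of Liu, Chen and Wong [3], which replaces a trial distribution $p$ by one proportional to $\min\{p,\pi/t\}$. That this lowers the $\chi$-distance is proved by a covariance argument on pairs of samples (see [2]). The stationary distribution of RCMH is the geometric mixture familiar from tempering. Along that path, monotonicity has been proved by differentiation for the effective sample size [4], [5] and for the two Kullback-Leibler divergences [5], [6]. Korba and Portier [7] show that raising importance weights to a power in $(0,1]$ lowers their variance under the original trial distribution, which is a different quantity from the one studied here. A survey of RCMH and GMD is given in [8].

The device behind our lemma is classical. A function with sum zero is tested against another function, from which one subtracts a constant so that the signs agree. It underlies the cut criterion of Karlin and Novikoff [9] and one standard proof of Chebyshev's sum inequality; see also [10, Appendix J]. What we add is the observation that a single choice of level reduces both theorems of [1] to this device. We know of no earlier simplification of their proofs. In Section III we compare our argument with the derivations that the inequalities of Hölder and Chebyshev provide.

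## II. Background and Motivation

Let $\mathcal U$ be a finite set and let $\pi$ be the target distribution on $\mathcal U$. A distribution is *positive* if it gives positive mass to every state. For positive $\pi$ and $q$, the weight $\pi/q$ has mean $1$ under $q$, so the $\chi$-distance is

$$
\chi(q)\triangleq \mathrm{var}_q\!\left(\frac{\pi(u)}{q(u)}\right)=\sum_{u\in\mathcal U}\frac{\pi(u)^2}{q(u)}-1. \tag{1}
$$

In graph sampling, $\mathcal U$ is the node set of a simple undirected graph $G=(V,E)$ with $n$ nodes and $m$ edges. As in [1], $G$ is connected and its random walk is aperiodic, that is, $G$ is not bipartite. We write $N(u)$ for the set of neighbors of $u$ and $d_u$ for its degree. The target is $\pi^{\mathbf u}(u)=1/n$, and the stationary distribution of the traditional random walk is $\pi^{\mathbf{rw}}(u)=d_u/2m$.

One might hope that the two algorithms bring every state closer to its target probability. This is false. Take a triangle with two pendant nodes attached to one corner, so that the degrees are $(4,2,2,1,1)$. A node of degree $2$ already has its target probability $1/5$ under $\pi^{\mathbf{rw}}$, yet GMD with $C=3$ gives it probability $3/16$ (see Lemma 4.1). However, the whole distribution changes from $(4,2,2,1,1)/10$ to $(4,3,3,3,3)/16$, so every node does move toward the level $3/16$. The following lemma shows that the value of the level is irrelevant. Throughout, "between" includes the endpoints, in either order.

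*Lemma 2.1:* Let $\pi,p,q$ be positive distributions on $\mathcal U$. Suppose that, for some constant $c>0$,

$$
q(u)\ \text{ lies between }\ p(u)\ \text{ and }\ c\,\pi(u)\quad\text{for every }u\in\mathcal U. \tag{2}
$$

Then $\chi(q)\le\chi(p)$, with equality only if $q=p$.

*Proof:* By Eq. (1) and $\sum_u (q(u)-p(u))=0$,

$$
\chi(p)-\chi(q)=\sum_{u\in\mathcal U}\bigl(q(u)-p(u)\bigr)\left(\frac{\pi(u)^2}{p(u)q(u)}-\frac1{c^2}\right). \tag{3}
$$

If $p(u)<q(u)\le c\pi(u)$, both factors are positive. If $p(u)>q(u)\ge c\pi(u)$, both are negative. At all other states $q(u)=p(u)$, and the term vanishes. ■

## III. The RCMH algorithm

In this section, we first prove the main theorem for a general initial chain, and then specialize it to graphs.

### A. The main theorem

Let $P$ be an ergodic (irreducible and aperiodic) Markov chain on $\mathcal U$ with stationary distribution $p$. Assume that $P$ is reversible, i.e., $p(u)P(u,v)=p(v)P(v,u)$, and that the target $\pi$ has the same support as $p$. These are the assumptions of [1]. By irreducibility, $p$ and $\pi$ are positive.

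Put $w=\pi/p$ and fix $\alpha\in[0,1]$. RCMH proposes a move according to $P$ and accepts it with probability $\min\{(w(v)/w(u))^\alpha,1\}$. Thus

$$
P_{\mathbf{rcmh}}(u,v)=P(u,v)\min\left\{\left(\frac{w(v)}{w(u)}\right)^{\alpha},1\right\}\qquad(u\ne v), \tag{4}
$$

and the remaining probability stays at $u$. Its stationary distribution follows from the usual detailed balance computation.

*Theorem 3.1:* The chain $P_{\mathbf{rcmh}}$ is ergodic, and its stationary distribution is

$$
\pi^{\mathbf{rcmh}}(u)=p(u)^{1-\alpha}\pi(u)^\alpha/Z, \tag{5}
$$

where $Z>0$ is the normalizing constant.

*Proof:* Acceptance probabilities are positive and rejections only add to the diagonal. Hence $P_{\mathbf{rcmh}}(u,v)>0$ whenever $P(u,v)>0$, and ergodicity is inherited from $P$. For $u\ne v$,

$$
p(u)w(u)^\alpha\,P_{\mathbf{rcmh}}(u,v)=p(u)P(u,v)\,\min\{w(u),w(v)\}^\alpha
$$

is symmetric in $u$ and $v$. So $pw^\alpha=p^{1-\alpha}\pi^\alpha$ satisfies detailed balance. ■

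We can now prove the main theorem of [1], together with its cases of equality.

*Theorem 3.2:* Under the assumptions above, for every $\alpha\in[0,1]$,

$$
\mathrm{var}_{\pi^{\mathbf{rcmh}}}\!\left(\frac{\pi(u)}{\pi^{\mathbf{rcmh}}(u)}\right)\le \mathrm{var}_{p}\!\left(\frac{\pi(u)}{p(u)}\right).
$$

Equality holds if and only if $\alpha=0$ or $p=\pi$.

*Proof:* If $\alpha=0$, then $\pi^{\mathbf{rcmh}}=p$. Otherwise, put $c=Z^{-1/\alpha}$. Then

$$
\pi^{\mathbf{rcmh}}(u)=p(u)^{1-\alpha}\bigl(c\,\pi(u)\bigr)^{\alpha},
$$

which lies between $p(u)$ and $c\pi(u)$, so Lemma 2.1 applies. Equality means $\pi^{\mathbf{rcmh}}=p$, that is, $w$ is constant, that is, $p=\pi$. ■

**Discussion.** For $\alpha>0$, put $x=c\pi/p$. Then Eq. (3) displays the entire argument in one line:

$$
\chi(p)-\chi(\pi^{\mathbf{rcmh}})=\frac1{c^2}\sum_{u\in\mathcal U}p(u)\bigl(x(u)^{\alpha}-1\bigr)\bigl(x(u)^{2-\alpha}-1\bigr)\ \ge\ 0 .
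$$

Theorem 3.2 can also be rewritten as $\mathbb E_p[w^\alpha]\,\mathbb E_p[w^{2-\alpha}]\le\mathbb E_p[w^2]$. In that form it follows from Chebyshev's sum inequality, or from two uses of Hölder's inequality [11]. These derivations are also short, but they leave the estimate to the quoted inequality. Indeed, the pairing in [1] is essentially a proof of Chebyshev's inequality in this case. The argument above quotes nothing. Moreover, Lemma 2.1 does not depend on the presence of powers, so it applies unchanged to GMD.

### B. RCMH algorithm for graph sampling

On a graph, the initial chain is the traditional random walk, and a move from $u$ to $v$ is accepted with probability $\min\{(d_u/d_v)^\alpha,1\}$.

*Corollary 3.3:* On a connected, non-bipartite graph with the uniform target, $\pi^{\mathbf{rcmh}}(u)\propto d_u^{1-\alpha}$ and $\chi(\pi^{\mathbf{rcmh}})\le\chi(\pi^{\mathbf{rw}})$ for every $\alpha\in[0,1]$. The inequality is strict unless $\alpha=0$ or $G$ is regular.

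*Proof:* Apply Theorems 3.1 and 3.2 with $p=\pi^{\mathbf{rw}}$ and $\pi=\pi^{\mathbf u}$. ■

## IV. The GMD algorithm

In this section, $G$ is as in Section II and the target is $\pi^{\mathbf u}$. Fix $C\ge0$. From a node $u$, the GMD walk moves to each neighbor with probability $1/\max\{d_u,C\}$ and otherwise stays at $u$. Put $Y=\sum_{u\in V}\max\{d_u,C\}$, and note that $Y\ge 2m$.

*Lemma 4.1:* The unique stationary distribution of the GMD walk is $\pi^{\mathbf{gmd}}(u)=\max\{d_u,C\}/Y$.

*Proof:* Under this distribution, the probability flow along each edge is $1/Y$ in both directions, so detailed balance holds. Uniqueness follows from the connectivity of $G$. ■

*Theorem 4.2:* For every $C\ge0$,

$$
\mathrm{var}_{\pi^{\mathbf{gmd}}}\!\left(\frac{\pi^{\mathbf u}(u)}{\pi^{\mathbf{gmd}}(u)}\right)\le \mathrm{var}_{\pi^{\mathbf{rw}}}\!\left(\frac{\pi^{\mathbf u}(u)}{\pi^{\mathbf{rw}}(u)}\right).
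$$

Equality holds if and only if $C\le\min_u d_u$ or $G$ is regular.

*Proof:* If $C=0$, the two distributions coincide. Otherwise, put $c=nC/Y$, so that $c\pi^{\mathbf u}(u)=C/Y$. At each node, either $\pi^{\mathbf{gmd}}(u)=C/Y$, or

$$
C/Y<\pi^{\mathbf{gmd}}(u)=d_u/Y\le d_u/2m=\pi^{\mathbf{rw}}(u).
$$

So Lemma 2.1 applies. Equality means that $\max\{d_u,C\}/d_u=\max\{1,C/d_u\}$ is constant on $V$, which is the stated condition. ■

## V. Extensions

The results of this section are not needed above. They show that condition (2) controls more than the $\chi$-distance. For a convex function $\varphi:(0,\infty)\to\mathbb R$, define

$$
D_\varphi(q)=\sum_{u\in\mathcal U}\pi(u)\,\varphi\bigl(q(u)/\pi(u)\bigr).
$$

The choice $\varphi(t)=1/t-1$ gives $\chi(q)$. The choice $\varphi(t)=|t-1|/2$ gives the total variation distance, which [1] uses to quantify the deviation in its datasets. The choices $t\log t$ and $-\log t$ give the two Kullback-Leibler divergences, whose monotonicity along the geometric path is known [5], [6].

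*Theorem 5.1:* Let $\varphi$ be convex on $(0,\infty)$. Under the hypotheses of Lemma 2.1, $D_\varphi(q)\le D_\varphi(p)$. Consequently, in the settings of Sections III and IV, $D_\varphi(\pi^{\mathbf{rcmh}})$ is nonincreasing in $\alpha\in[0,1]$, and $D_\varphi(\pi^{\mathbf{gmd}})$ is nonincreasing in $C\ge0$.

*Proof:* Let $s$ be the slope of a supporting line of $\varphi$ at $c$. The convex function $\psi(t)=\varphi(t)-st$ is minimized at $c$, so it does not increase as $t$ moves toward $c$. By condition (2), $\psi(q(u)/\pi(u))\le\psi(p(u)/\pi(u))$ for every $u$. Multiplying by $\pi(u)$ and summing gives $D_\varphi(q)-s\le D_\varphi(p)-s$.

Let $q_\alpha$ denote the distribution in Eq. (5). For $0\le\alpha<\beta\le1$, we have $q_\beta\propto q_\alpha^{1-\gamma}\pi^\gamma$ with $\gamma=(\beta-\alpha)/(1-\alpha)\in(0,1]$. As in the proof of Theorem 3.2, condition (2) therefore holds with $p=q_\alpha$ and $q=q_\beta$.

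For $0\le C<C'$, we have $\max\{d_u,C'\}=\max\{\max\{d_u,C\},C'\}$. The verification of condition (2) in the proof of Theorem 4.2 used only that the $d_u$ are positive numbers with sum $2m$. We may thus repeat it with $\max\{d_u,C\}$, $Y$ and $C'$ in place of $d_u$, $2m$ and $C$. ■

## VI. Conclusion

In this paper, we derived the two $\chi$-distance theorems of Li et al., under their original assumptions, from one identity whose terms are nonnegative by inspection. The only property of RCMH and GMD that the identity needs is that each stationary probability lies between its initial value and a fixed multiple of its target value. The same property gives the cases of equality, the extension to convex divergences, and monotonicity in $\alpha$ and $C$.
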